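# Multiple Testing after Inexact Clustering in Degree-heterogeneous Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent class analysis, one data matrix is often used both to cluster the subjects and to test which items separate the clusters. For the degree-heterogeneous latent class model, Lyu, Chen and Gu justify this practice by showing that the clustering makes no mistakes. We ask how many mistakes it may make. With $N$ subjects and $J\gg N$ items, the uncorrected Benjamini–Hochberg procedure is asymptotically valid for every balanced labeling with at most $m$ errors, however it depends on the data, once the number of discoveries is much larger than
$$m\log(eN/m)\,\min\{1,\ m\log J/N\}.$$
In particular, no clustering accuracy is needed when discoveries far outnumber subjects. For Poisson and sparse Bernoulli data the threshold is sharp. Below it the false discovery proportion can be driven to one, and at it we compute the exact worst-case false discovery rate in two regimes. We also give a correction that controls false discoveries in finite samples after any clustering method, with unknown degrees and no data splitting. After any consistent clustering, it finds almost all markers of comparable strength down to the boundary for testing with known labels.

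## 1 Introduction

Clustering is rarely the last step in the analysis of high-dimensional discrete data. After cells, voters or examinees have been grouped, one wants to know which genes, roll calls or questions distinguish the groups. The usual approach tests each item on the data that produced the groups and applies the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995). Such reuse of the data can invalidate the tests, because a clustering method fits noise as well as signal (Gao et al., 2024; Neufeld et al., 2026).

Lyu, Chen and Gu (2024) give a defense of this practice in the degree-heterogeneous latent class model (DhLCM). Under a signal-to-noise condition, their HeteroClustering algorithm recovers every label with high probability, so the estimated labels may be treated as known. This defense covers only the case of no errors. In their own single-cell example, 11% of the 1,604 cells are misclustered relative to the annotated cell types, and BH then reports 12,045 genes.

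This leads to two questions. First, how many subjects can be misclustered before BH loses control of false discoveries? Second, when nothing is known about the quality of the clustering, what does a valid correction cost?

The answer to the first question depends on the number of discoveries. A labeling carries a limited amount of information about the noise. It can make a few null items look very significant, but to corrupt a long list it must divide that information among many items. We determine this trade-off sharply. Three special cases follow, where $\eta>0$ is fixed.

| Number of discoveries $r$ | Number of errors $m$ that BH tolerates |
|---|---|
| $r\le N^{1-\eta}$ | $m\ll\sqrt{Nr/(\log N\log J)}$ |
| $r\asymp N$ | $m\ll N$ |
| $r\gg N$ | any $m$ |

For the second question, we show that reusing the data costs at most $N\log K$ units of log-likelihood to first order, where $K$ is the number of classes. This cost is paid once and shared among the discoveries. Data that can be clustered consistently contain much more than $N$ units of signal, so the share of each discovery is negligible when the markers have comparable strength.

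**Organization.** Section 2 describes the model, the tests and earlier work. Section 3 analyzes the uncorrected procedure. Section 4 presents the correction, and Section 5 discusses what remains open. The Supplementary Material contains all proofs.

## 2 Model and Testing Problem

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The relations $\lesssim$ and $\asymp$ hide constants, and $a\ll b$ means $a/b\to0$. For labelings $z,z'\in[K]^N$, let $h(z,z')$ be the fraction of subjects on which they differ, minimized over renamings of the classes.

Subject $i\in[N]$ has a label $s_i\in[K]$ and a degree $\omega_i>0$. Let $\mathcal C_k=\{i:s_i=k\}$. The responses $R_{ij}$, $j\in[J]$, are independent Bernoulli or Poisson variables with
$$\mathbb E R_{ij}=\omega_i\theta_{j,s_i}.$$
Each column of $\Theta=(\theta_{j,k})$ is determined only up to scale. We fix the scales by requiring that **all columns of $\Theta$ have the same sum**. The null items form the set
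$$\mathcal N=\{j:\theta_{j,1}=\dots=\theta_{j,K}\}.$$
Thus a null item takes the same share of the expected responses in every class. The other $S=J-|\mathcal N|$ items are called *markers*.

For a labeling $z$, define
$$X_{kj}(z)=\sum_{i:z_i=k}R_{ij},\qquad X_j=\sum_iR_{ij},\qquad \hat w_k(z)=\frac{\sum_jX_{kj}(z)}{\sum_jX_j}.$$
Let $\mu_{kj}(z)$ and $\mu_j$ be the means of the first two quantities. The third estimates $w_k(z)=W^{-1}\sum_{i:z_i=k}\omega_i$, where $W=\sum_i\omega_i$. We abbreviate $w_k=w_k(s)$. Item $j$ is tested by Pearson's statistic,
$$T_j(z)=\sum_{k=1}^K\frac{(X_{kj}(z)-\hat w_k(z)X_j)^2}{\hat w_k(z)X_j},\qquad p_j(z)=\bar F\big(T_j(z)^{1/2}\big),\tag{1}$$
where $\bar F(t)=\mathbb P(\chi^2_{K-1}\ge t^2)$ and $0/0=0$. No knowledge of the degrees is needed.

Fix $\alpha\in(0,1)$. BH finds the largest $r$ for which at least $r$ of the $p_j(z)$ are at most $\alpha r/J$, and rejects those items. Denote the rejected set by $\mathcal R(z)$ and put
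$$\mathrm{FDP}(z)=\frac{|\mathcal R(z)\cap\mathcal N|}{\max\{1,|\mathcal R(z)|\}}.$$
The false discovery rate (FDR) after a clustering method $\hat s$ is $\mathbb E\,\mathrm{FDP}(\hat s)$.

**Remark 1.** Lyu et al. (2024) fix the scales by $\sum_{i\in\mathcal C_k}\omega_i^2=|\mathcal C_k|$, which in general gives a different null hypothesis. The choice matters once labels can be wrong. Take two classes of equal size, move $m$ fixed subjects from one to the other, and compute their estimator from the fitted class sizes and the exact singular vectors. For a null item with common parameter $\theta_j$, the two estimates have means $\theta_j(1\mp2m/N)^{-1/2}$, so every null item is biased at once. Under our convention, $\mu_{kj}(z)=w_k(z)\mu_j$ for every null item and every fixed labeling.

Most existing remedies change the analysis. Selective inference conditions on the output of a specified algorithm under Gaussian noise (Chen and Witten, 2023; Gao et al., 2024; Chen and Gao, 2026). Other methods cluster on thinned or perturbed data (Neufeld et al., 2024; Dharamshi et al., 2026), or on a subset of the items (Jha et al., 2026). Our setting differs in two ways. *First*, the labeling may be any function of the full matrix. *Second*, we use the large number of items, through the conditional independence that defines a latent class model.

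## 3 The Uncorrected Procedure and Its Analysis

### 3.1 Technical Assumptions and Key Quantities

Limits are taken as $N\to\infty$, with $K\ge2$ and $\beta\in(0,1)$ fixed.

**Assumption 1** (Balanced classes and comparable parameters). For some $\theta=\theta_N\le1$ and all $i,j,k$,
$$|\mathcal C_k|\ge\beta N,\qquad \beta\le\omega_i\le1,\qquad \beta\theta\le\theta_{j,k}\le\theta.$$

**Assumption 2** (Dimension and sparsity). $J\ge N^{1+\beta}$ and $N\theta\gg\log^3J$.

The sparsity condition makes the normal approximation accurate in the tails. The inference condition of Lyu et al. (2024) likewise implies $N\theta\gtrsim\log^3J$. Neither assumption requires the classes to be separated.

We call the model *calibrated* if it is Poisson, or Bernoulli with $\theta\log J\to0$. For denser Bernoulli data, (1) is conservative, and we prove only upper bounds. A fixed number $\omega_0$ is a *populated degree* if, for every $\eta>0$,
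$$\liminf N^{-1}\#\{i\in\mathcal C_1:|\omega_i-\omega_0|\le\eta\}>0.$$

For $1\le m\le N$, let $\mathcal Z_m$ be the set of labelings that differ from $s$ in at most $m$ positions and give each class at least $\beta N/2$ subjects. The size restriction is automatic when $m\le\beta N/2$. Renaming classes changes no $p$-value, so this also covers errors counted by $h$. Define
$$H_m=\log|\mathcal Z_m|,\qquad r_m=m\log\frac{eN}{m}\cdot\min\Big\{1,\frac{m\log J}{N}\Big\}.$$
Then $H_m\asymp m\log(eN/m)$, and $H_m\sim m\log(N/m)$ when $m\ll N$.

### 3.2 Tolerance to Misclustering

**Theorem 1.** *Suppose Assumptions 1–2 hold, and let $r$ be a sequence with $r\theta\gg\log N$. Put*
$$F(m,r)=\max\{\mathrm{FDP}(z):z\in\mathcal Z_m,\ |\mathcal R(z)|\ge r\},$$
*with $\max\emptyset=0$.*

*(a) If $r\gg r_m$, then $F(m,r)\le\alpha+o_P(1)$.*

*(b) If the model is calibrated and $S\le r\ll r_m$, then $F(m,r)\to1$ in probability.*

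Part (a) holds simultaneously for all labelings. It therefore covers methods that select features, tune parameters, or keep the run with the most discoveries. Since $r_N=N$, a list much longer than $N$ is reliable whatever the error rate. This last condition can be checked from the output.

The form of $r_m$ has a heuristic explanation. Changing $m$ labels perturbs each standardized statistic by about $\sqrt{m/N}$. By choosing among $e^{H_m}$ labelings, one can push $r$ borderline items outward by about $\sqrt{m/N}\sqrt{H_m/r}$ each. A push matters when it reaches $1/\sqrt{\log J}$, the scale on which the null tail changes by a constant factor.

### 3.3 The Exact Worst-case False Discovery Rate

Measure the strength of item $j$ by
$$\Lambda_j=\sum_k\mu_{kj}(s)\log\frac{\mu_{kj}(s)}{w_k\mu_j}\asymp\frac N\theta\max_{k,l}(\theta_{j,k}-\theta_{j,l})^2,\qquad \Lambda=\min_{j\notin\mathcal N}\Lambda_j.$$
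For $x\ge1$, define two increasing rate functions,
$$I_1(x)=\int_1^x\log u\,du,\qquad I_2(x)=\frac12\int_1^x\log^2u\,du.$$

**Theorem 2.** *Suppose Assumptions 1–2 hold, $m\le\beta^2N/8$, $S\theta\gg\log N$, and $\Lambda\gg\log J+N/S$. Put $F(m)=\max_{z\in\mathcal Z_m}\mathrm{FDP}(z)$.*

*(a) If $S\gg r_m$, then $F(m)\le\alpha+o_P(1)$.*

*(b) Let the model be calibrated and let $c\in(0,\infty)$. In each case below, $F(m)$ converges in probability to the unique $f\in(\alpha,1)$ satisfying*
$$\alpha\,I(f/\alpha)=c\,(1-f).\tag{2}$$

*(i) $I=I_1$, when $m\gg N/\log J$ and $H_m/S\to c$.*

*(ii) $I=I_2$, when $m\ll N/\log J$, $K=2$, the degree $1$ is populated, and*
$$\frac{2m^2\log(N/m)\log(J/S)}{S\,W\,w_1w_2}\to c.$$

Since the FDP is bounded, $f$ is also the limit of the largest FDR over all clustering methods with values in $\mathcal Z_m$. For example, take $\alpha=0.05$ in case (i). The worst-case FDR is about $0.44$ when $S=H_m$, and about $0.10$ when $S=47H_m$. In case (ii), degree heterogeneity enters through the factor $N/W$, the ratio of the largest degree to the mean degree. Errors on high-degree subjects do the most damage.

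**Comparison to inference under exact clustering.** Let $\Delta$ be the least distance between two columns of $\Theta$. Theorem 7 of Lyu et al. (2024) assumes $\Delta^2/\theta\gtrsim(J/N)\log^3J$ and works on the event of no errors. For $K=2$ we have $\Delta^2/\theta\asymp\sum_j\Lambda_j/N$. Theorem 2 allows this ratio to diverge arbitrarily slowly, and Theorem 1 places no condition on it.

**Comparison to other robustness results.** For a single contrast, $m$ wrong labels can shift the standardized statistic by order $m/\sqrt N$, so the worst-case tolerance is at most about $\sqrt N$. Dzemski and Okui (2021) study the effect of misclassification on a fixed number of group parameters. Theorem 1 shows that a list of $r$ discoveries gains a factor $\sqrt r$, up to logarithms. Chen, Szechtman and Seri (2024) study an adversary who edits a few of the inputs to BH. Here each changed label moves all $J$ statistics.

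## 4 A Correction Valid after Any Clustering

### 4.1 The Procedure

We now use the log-likelihood ratio counterpart of (1),
$$G_j(z)=\sum_kX_{kj}(z)\log\frac{X_{kj}(z)}{\hat w_k(z)X_j},$$
where terms with $X_{kj}(z)=0$ vanish. For $\delta\in(0,1)$ and $v\in[J]$, set $d_v=K(v+1)$ and
$$A_v=N\log K+v\log\frac{eJ}v+\log\frac J\delta,\qquad b_v=\Big(1+\frac{d_v}{A_v}\Big)\Big\{A_v+d_v\log\Big(2+\frac{2A_v}{d_v}\Big)\Big\}.$$
When $v\ll J$, we have $b_v\sim A_v$.

> **Algorithm 1: Shared-cost selection**
>
> **Input:** the data, any labeling $\hat s\in[K]^N$, and levels $\alpha,\delta$.
>
> 1. Sort the statistics $G_j(\hat s)$ as $G_{(1)}\ge\dots\ge G_{(J)}$.
> 2. Call $r\in[J]$ acceptable if $G_{(r-v+1)}+\dots+G_{(r)}>b_v$ for $v=\lfloor\alpha r\rfloor+1$.
> 3. Return the top $r$ items for the largest acceptable $r$. Return the empty set if there is none.

### 4.2 Finite-sample Error Control

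Let
$$\mathcal N(z)=\{j:\mu_{kj}(z)=w_k(z)\mu_j\text{ for all }k\}.$$
These are the items that do not separate the *fitted* classes, which is the type of null hypothesis used in selective inference. The set $\mathcal N(z)$ always contains $\mathcal N$.

**Theorem 3.** *For all $N,J,K$, all model parameters, and every clustering method $\hat s$, the output $\hat{\mathcal R}$ of Algorithm 1 satisfies*
$$\mathbb P\big(|\hat{\mathcal R}\cap\mathcal N(\hat s)|>\alpha|\hat{\mathcal R}|\big)\le\delta.$$
*In particular, its FDR is at most $\alpha+\delta$.*

### 4.3 Power

**Theorem 4.** *Suppose Assumptions 1–2 hold, $\delta\ge e^{-N}$, $1\le S\ll J$, and, for some fixed $\eta>0$,*
$$\Lambda\ge(1+\eta)\log(J/S),\qquad S\Lambda\gg N.\tag{3}$$
*If $h(\hat s,s)\to0$ in probability, at any rate, then the fraction of markers selected by Algorithm 1 tends to one in probability.*

The first condition in (3) is the usual boundary for multiple testing, including its constant. In the Gaussian sequence model, $\Lambda$ corresponds to half the squared signal (Arias-Castro and Chen, 2017).

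The second condition is needed for clustering itself when the markers have comparable strength and $\theta\le1/2$. If it fails, the Kullback–Leibler divergences between the possible laws of one row stay bounded along a subsequence. Even with known parameters, the label of a subject then cannot be determined with vanishing error.

**Comparison to adaptive data analysis.** Bounding selection bias by the description length of what was selected is an established idea (Dwork et al., 2015; Rogers et al., 2016; Russo and Zou, 2016). Applied item by item, it multiplies each $p$-value by $K^N$. Nothing then survives in sparse data, where $G_j\lesssim N\theta$. Algorithm 1 reduces the charge per item from $N\log K$ to about $N\log K/(\alpha r)$. It does so by combining description length with simultaneous bounds on false discoveries, in the tradition of Goeman and Solari (2011) and Katsevich and Ramdas (2020).

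## 5 Discussion

Exact clustering is much stronger than multiple testing requires. The accuracy that BH needs decreases with the length of its list, and a simple correction removes the accuracy requirement altogether.

Several limits remain. *First*, the order of the threshold is determined for all $m$ and fixed $K$, but the exact worst-case FDR is not determined when $m\asymp N/\log J$, or when $m\ll N/\log J$ and $K\ge3$. *Second*, the lower bounds use unfavorable labelings built with knowledge of the true model. They show that an error count alone can guarantee no more, but a particular algorithm such as HeteroClustering may do better. *Third*, conditional independence across items is essential. If many null items share their noise, one labeling can bias all of them together.

# Supplementary Material

Sections S.1 and S.2 collect notation and lemmas. Sections S.3 and S.4 prove the theorems, and Section S.5 proves the lemmas. Assumptions 1–2 are in force except in the proof of Theorem 3.

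## S.1 Additional Notations

Put $L=\log J$, $H=H_m$ and $E_{ij}=R_{ij}-\mathbb ER_{ij}$. "With high probability" (w.h.p.) means with probability tending to one. The positive constants $C,c_0$ may change between lines and may depend on any fixed quantity.

We have $\mu_j\asymp N\theta$, and $w_k(z)\ge\beta^2/2$ for $z\in\mathcal Z_N$. Bernstein's inequality, valid for both response types, states that
$$\mathbb P\Big(\sum\lambda_{ij}E_{ij}\ge u\Big)\le\exp\Big(-\frac{u^2}{2v+bu}\Big)\quad\text{if }\ |\lambda_{ij}|\le b,\ \ \sum\lambda_{ij}^2\,\mathbb ER_{ij}\le v.\tag{S.1}$$

For $1\le n\le J$, define $t_n$ by $\bar F(t_n)=n/J$, and put $t_n=0$ for $n>J$. The hazard rate $-\bar F'(t)/\bar F(t)$ is at most $C(1+t)$ and is asymptotic to $t$. Hence, for $u\ge0$,
$$\bar F((t-u)_+)\le e^{C(1+t)u}\bar F(t),\qquad \frac{\bar F(t-u/t)}{\bar F(t)}\to e^u\quad(t\to\infty),\tag{S.2}$$
the limit being locally uniform in $u$. If $n=O(N)$, then $t_n^2\sim2\log(J/n)\asymp L$.

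The main quantity is
$$V(n)=\max_{z\in\mathcal Z_m}\#\{j\in\mathcal N:p_j(z)\le n/J\}.$$
Let $e_1,\dots,e_K$ be the standard basis, and put $a_k(z)=e_k/\sqrt{w_k(z)}-\sqrt{w(z)}$, with the last root taken coordinatewise. For $j\in\mathcal N$, define
$$\xi_j(z)=\mu_j^{-1/2}\sum_ia_{z_i}(z)E_{ij},\qquad U_j(z)=\mu_j^{-1/2}\sum_{i:z_i\ne s_i}\{a_{z_i}(s)-a_{s_i}(s)\}E_{ij},$$
and $\tilde\xi_j(z)=\xi_j(s)+U_j(z)$. The $k$th coordinate of $\xi_j(z)$ equals $(X_{kj}(z)-w_k(z)X_j)/\sqrt{w_k(z)\mu_j}$. Finally, put
$$\tau_n^2=t_n^2\,\frac mW\max_{k\ne l}\Big(\frac1{w_k}+\frac1{w_l}\Big).$$

## S.2 Technical Lemmas

**Lemma S.1.** *W.h.p., simultaneously for $z\in\mathcal Z_N$, $j\in\mathcal N$ and $k\in[K]$,*
$$\|\hat w(z)-w(z)\|\le\frac C{\sqrt{J\theta}},\qquad |X_{kj}(s)-\mu_{kj}(s)|\le C\sqrt{N\theta L},\tag{S.3}$$
$$\big|T_j(z)^{1/2}-\|\xi_j(z)\|\big|\le o(L^{-1})\big(\|\xi_j(z)\|+\sqrt L\big).\tag{S.4}$$
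*If $mL\ll N$, then (S.4) also holds with $\tilde\xi_j$ in place of $\xi_j$, for $z\in\mathcal Z_m$.*

**Lemma S.2.** *The following hold uniformly in $j\in\mathcal N$, $z,z'\in\mathcal Z_N$ and $0\le t\le3\sqrt L$.*

*(a) $\mathbb P(\|\xi_j(z)\|\ge t)\le(1+o(1))\bar F(t)$. This remains true if the sum defining $\xi_j(z)$ is restricted to a fixed set of subjects.*

*(b) In a calibrated model, $\xi_j(z)$ can be coupled with a standard Gaussian vector on $\sqrt{w(z)}^{\perp}$, with error $o(L^{-1/2})$ outside an event of probability $J^{-9}$. In particular, $\mathbb P(\|\xi_j(z)\|\ge t)\sim\bar F(t)$.*

*(c) In a calibrated model, if $t^2h(z,z')\to\infty$, then*
$$\mathbb P\big(\|\xi_j(z)\|\ge t,\ \|\xi_j(z')\|\ge t\big)=o(\bar F(t)).$$

**Lemma S.3.** *Suppose $\Lambda\to\infty$, $S\Lambda\gg N$ and $m\le\beta^2N/8$. W.h.p., uniformly in $z\in\mathcal Z_m$, all but $o(S)$ markers satisfy $T_j(z)\ge c_0\Lambda_j$. If also $m\ll N$, these markers satisfy $G_j(z)=(1+o(1))\Lambda_j$.*

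## S.3 Proofs of Results in Section 3

### S.3.1 Preliminary Results

In both propositions, $x>1$ is fixed and $n\theta\gg\log N$.

**Proposition S.1** (Upper bounds). *W.h.p., $V(n')\le xn'$ for all $n'\ge n$, provided that either*

*(a) $\limsup H/n<I_1(x)$; or*

*(b) $mL\ll N$ and $\limsup\tau_n^2H/n<I_2(x)$.*

Let $\kappa=1$ if $K=2$, and $\kappa=1/2$ otherwise. Let $\pi_K>0$ be the probability that a uniform unit vector in $\mathbb R^{K-1}$ has first coordinate at least $\kappa$ in absolute value. Thus $\pi_2=1$.

**Proposition S.2** (Lower bounds). *Let the model be calibrated and $S\ll J$.*

*(a) If $mL\gg N$ and $\liminf H/n>I_1(x)$, then $V(n)\ge xn$ w.h.p.*

*(b) Let $mL\ll N$, let $\omega_0$ be a populated degree, and put $\tau^2=t_n^2m\omega_0(w_1^{-1}+w_2^{-1})/W$. If $\tau^2H/n\to c<\infty$ and $c>\pi_K\kappa^{-2}I_2(x)$, then $V(n)\ge\pi_Kxn$ w.h.p.*

By (S.2) and (S.4), replacing the event $p_j(z)\le n/J$ with $\|\xi_j(z)\|\ge t_n$ amounts to changing $n$ by a factor $1+o(1)$. When $mL\ll N$, the same is true of $\tilde\xi_j$. All hypotheses involving $x$ are strict inequalities. We may therefore make these replacements, restrict $n'$ to integers, and accept an arbitrarily small loss in $x$.

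We will also use the following fact. In part (b) of either proposition,
$$\Big(\frac{t_nH}{n\sqrt{N\theta}}\Big)^2\lesssim\frac{\tau_n^2H}n\cdot\frac{\log N}{n\theta}\to0.\tag{S.5}$$

### S.3.2 Proof of Proposition S.1

**Part (a).** For fixed $z$ and $n'$, the count is a sum of independent indicators. Its mean is at most $(1+o(1))n'$ by Lemma S.2(a). Chernoff's bound and a union bound give
$$\mathbb P(V(n')>xn')\le\exp\{H-n'(I_1(x)-o(1))\}.$$
The sum over integers $n'\ge n$ tends to zero.

**Part (b).** Part (a) handles $n'\ge2H/I_1(x)$. Fix a smaller integer $n'\ge n$ and write $t=t_{n'}$, so that $t\le t_n$ and $t^2\asymp L$. All estimates below are uniform in $n'$. Let $c=\limsup\tau_n^2H/n$ and $a=\log x$, and define
$$y_j=t\,(t-\|\xi_j(s)\|)_+,\qquad \psi(u)=\tfrac12\min(u,a)^2,\qquad Y_j(z)=\mathbf 1\{\|\tilde\xi_j(z)\|\ge t\}.$$
If $Y_j(z)=1$, then $y_j\le t\|U_j(z)\|$. Consequently,
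$$\frac{a^2}2\sum_{j\in\mathcal N}Y_j(z)\le\sum_{j\in\mathcal N}\Big\{\frac{a^2}2-\psi(y_j)\Big\}+\sum_{j\in\mathcal N}Y_j(z)\,\psi(t\|U_j(z)\|).\tag{S.6}$$

*The first sum on the right.* It does not depend on $z$. By Lemma S.2(a) and (S.2), its mean is
$$\sum_j\int_0^au\,\mathbb P(y_j<u)\,du\le(1+o(1))\,n'\int_0^aue^u\,du=n'\Big\{\frac{xa^2}2-I_2(x)+o(1)\Big\}.$$
The terms are independent, nonnegative and bounded. For any fixed $\eta>0$, the sum exceeds its mean by $\eta n'$ with probability at most $e^{-c_0n'}$.

*The second sum.* Fix $z$, and let $M=\{i:z_i\ne s_i\}$. Let $\xi_j^M$ be the contribution of the subjects in $M$ to $\tilde\xi_j(z)$. The remaining contribution is independent of their rows. Lemma S.2(a) and (S.2) give
$$\mathbb P\big(Y_j(z)=1\mid\text{rows in }M\big)\le\frac{2n'}J\,e^{Ct\|\xi_j^M\|}.$$
The vector $t\xi_j^M$ has coefficients $O(t/\sqrt{N\theta})=o(1)$ and variance parameter $O(mL/N)=o(1)$. By (S.1), its norm has bounded exponential moments of every fixed order.

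Next apply (S.1) to $t\langle u,U_j(z)\rangle$, with $u$ in a fine net of the unit sphere of $\mathbb R^K$. The variance parameter is at most $\tau_n^2$. This gives
$$\mathbb P\big(\psi(t\|U_j(z)\|)\ge v\big)\le Ce^{-(1-\eta)v/\bar\tau^2}\quad(v\ge0),\qquad \bar\tau^2=\tau_n^2+\frac{Cat_n}{\sqrt{N\theta}}.$$
Take $\lambda=(1-2\eta)/\bar\tau^2$. Since $U_j(z)$ depends only on the rows in $M$, Hölder's inequality yields
$$\mathbb E\,e^{\lambda Y_j(z)\psi(t\|U_j(z)\|)}\le1+\frac{2n'}J\,\mathbb E\,e^{Ct\|\xi_j^M\|+\lambda\psi(t\|U_j(z)\|)}\le1+\frac{Cn'}J.$$
Multiply over $j$, and use Markov's inequality and a union bound over $z$. With probability at least $1-e^{-n'}$, the second sum is at most $(H+Cn')/\lambda$ for every $z$. By (S.5) and $\bar\tau\to0$, this is at most $n'\{c/(1-2\eta)+o(1)\}$.

Since $c<I_2(x)$, a small enough $\eta$ makes the right side of (S.6) less than $n'xa^2/2$. The failure probabilities have a vanishing sum over $n'\ge n$. $\square$

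### S.3.3 Proof of Proposition S.2(a)

We use a second moment bound and strengthen it by concentration, following the strategy of Frieze (1990). Here $n=O(N)$. Put
$$Y_j(z)=\mathbf 1\{\|\xi_j(z)\|\ge t_n\},\qquad q_j(z)=\mathbb EY_j(z)\sim n/J,$$
and define
$$\mathcal L(z)=\prod_{j\in\mathcal N}\frac{x^{Y_j(z)}}{1+(x-1)q_j(z)},\qquad \tilde{\mathcal L}(z)=\mathcal L(z)\,\mathbf 1\Big\{\Big|\sum_jY_j(z)-xn\Big|\le\eta n\Big\}.$$
Under the law with density $\mathcal L(z)$, the indicators are independent with total mean $(x+o(1))n$. Hence, uniformly in $z$,
$$\mathbb E\tilde{\mathcal L}(z)\to1,\qquad \tilde{\mathcal L}(z)\le\exp\{n(I_1(x)+\eta\log x+o(1))\}.$$

Call $z,z'$ *far* if $h(z,z')>\eta m/N$. For far pairs, $t_n^2h(z,z')\to\infty$, so Lemma S.2(c) gives
$$\mathbb E\,\mathcal L(z)\mathcal L(z')\le\exp\Big\{(x-1)^2\sum_j\mathbb E\,Y_j(z)Y_j(z')\Big\}=e^{o(n)}.$$
For each $z$, at most $K!\,(eKN/\eta m)^{\eta m}$ labelings are not far from it. For small $\eta$ and large $N$, this is at most $e^{\sqrt\eta H}$.

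Let $Z$ be the average of $\tilde{\mathcal L}(z)$ over $\mathcal Z_m$. For small $\eta$,
$$\mathbb EZ^2\le e^{o(n)}+\exp\{-(1-\sqrt\eta)H+n(I_1(x)+\eta\log x+o(1))\}\le e^{o(n)}.$$
Therefore
$$\mathbb P\big(V(n)\ge(x-\eta)n\big)\ge\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-o(n)}.\tag{S.7}$$

Now $V=V(n)$ is a function of independent columns. Omitting one column decreases it by zero or one, and these decreases sum to at most $V$. For such self-bounding functions, Boucheron et al. (2000) prove
$$\mathbb P(|V-\mathbb EV|\ge u)\le2\exp\{-u^2/(2\mathbb EV+u)\}.$$
Thus (S.7) forces $\mathbb EV\ge(x-2\eta)n$ for large $N$. A second application gives $V\ge(x-3\eta)n$ w.h.p. $\square$

### S.3.4 Proof of Proposition S.2(b)

We move $m$ subjects from class 1 to class 2. Write $t=t_n$, $a=\log x$ and $b=a_2(s)-a_1(s)$, so $\|b\|^2=w_1^{-1}+w_2^{-1}$. Let $e=b/\|b\|$ and $y_j=t(t-\|\xi_j(s)\|)_+$. Since $\tau\to0$, we have $n\ll H$.

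**Step 1: choosing the items.** Let $\mathcal F$ be generated by the true class sums $X_{kj}(s)$. Define the $\mathcal F$-measurable set
$$B=\{j\in\mathcal N:y_j\le a,\ |\langle\xi_j(s),e\rangle|\ge\kappa\|\xi_j(s)\|\}.$$
For $K=2$ the second condition always holds. By Lemma S.2(b), (S.2) and Chebyshev's inequality,
$$n^{-1}\#\{j\in B:y_j\le u\}\to\pi_Ke^u\quad\text{in probability},\qquad 0\le u\le a.$$
In particular, $|B|/n\to\pi_Kx$ and $n^{-1}\sum_{j\in B}y_j^2\to2\pi_KI_2(x)$.

Let $\sigma_j$ be the sign of $\langle\xi_j(s),e\rangle$, and define a target displacement $\phi\in\mathbb R^B$ by
$$\phi_j=\sigma_j(y_j/\kappa+2\rho).$$
The hypothesis on $c$ lets us fix $\rho>0$ so that $\|\phi\|^2/n\to2c$ in probability. From now on we condition on $\mathcal F$, on an event of high probability where these approximations and the second bound in (S.3) hold.

**Step 2: removing the conditioning.** Since $\omega_0$ is populated and $N/m\to\infty$, there is a fixed set $\mathcal P\subset\mathcal C_1$ with
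$$\max_{i\in\mathcal P}|\omega_i-\omega_0|\to0,\qquad |\mathcal P|\ll N,\qquad \log(|\mathcal P|/m)\sim\log(N/m).$$
For each $j\in B$, exponentially tilt the product law of $(R_{ij})_{i\in\mathcal C_1}$ by its sum, so that the sum has mean $X_{1j}(s)$. Call the resulting product law $\tilde{\mathbb P}$. Its entries have means
$$\nu_{ij}=\big\{1+O\big(\sqrt{L/(N\theta)}\big)\big\}\,\mathbb ER_{ij}$$
and variances $(1+o(1))\nu_{ij}$. Tilting leaves the conditional law given the sum unchanged.

Apply the local limit theorem for sums of independent Bernoulli or Poisson variables under $\tilde{\mathbb P}$. The sum over $\mathcal C_1$ equals its mean with probability at least $c_0/\sqrt{N\theta}$. The sum over $\mathcal C_1\setminus\mathcal P$ has no atom larger than $C/\sqrt{N\theta}$. Hence, for every event $\mathcal E$ determined by the entries in $\mathcal P\times B$,
$$\mathbb P(\mathcal E\mid\mathcal F)\le C^{|B|}\,\tilde{\mathbb P}(\mathcal E)\le e^{C_1n}\,\tilde{\mathbb P}(\mathcal E),\tag{S.8}$$
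for a constant $C_1$.

For $i\in\mathcal P$, define $g^i\in\mathbb R^B$ by $g^i_j=t\|b\|(R_{ij}-\nu_{ij})/\sqrt{\mu_j}$, and put $g^M=\sum_{i\in M}g^i$. Under $\tilde{\mathbb P}$, the $g_j^i$ are independent and centered, with variances $(1+o(1))\tau^2/m$. If $z^M$ moves a set $M\subset\mathcal P$ of size $m$ to class 2, then
$$t\,U_j(z^M)=\{g_j^M+O(mL/N)\}\,e.\tag{S.9}$$

**Step 3: choosing the subjects.** Fix $\eta\in(0,1/2)$. After standardization, $\langle\phi,g^i\rangle$ has coefficients $O((n\theta)^{-1/2})$. Since $n\theta\gg\log N$, its log moment generating function is $(1+o(1))\lambda^2/2$ for $|\lambda|\lesssim\sqrt{\log(N/m)}$. The Gärtner–Ellis theorem gives
$$\tilde{\mathbb P}\Big(\langle\phi,g^i\rangle\ge(1-\eta)\|\phi\|\,\tau\sqrt{2\log(N/m)/m}\Big)=(m/N)^{(1-\eta)^2+o(1)}.$$
The expected number of $i\in\mathcal P$ with this property is at least $m(N/m)^\eta\gg H\gg n$. By Chernoff's bound and (S.8), there are w.h.p. at least $m$ of them. Let $M$ consist of $m$ such subjects. Then
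$$\langle\phi,g^M\rangle\ge(1-\eta-o(1))\,2cn.\tag{S.10}$$

**Step 4: most items reach their target.** For $B'\subset B$, let $u^{B'}$ have coordinates $\phi_j-\rho\sigma_j\mathbf 1\{j\in B'\}$. These coordinates are bounded. Apply (S.1) under $\tilde{\mathbb P}$ with exponent $H+Cn\sim H$, for a large constant $C$. Take a union bound over all $B'$ and all $m$-subsets of $\mathcal P$, and use (S.5) and (S.8). W.h.p., for all these choices,
$$\langle u^{B'},g^M\rangle\le\|u^{B'}\|\sqrt{2cn}+o(n)\le\tfrac12\|u^{B'}\|^2+cn+o(n).\tag{S.11}$$
Take $B'=\{j\in B:\sigma_jg_j^M<|\phi_j|-\rho\}$. By (S.10), the left side of (S.11) is at least
$$(1-\eta)2cn-\rho\sum_{j\in B'}|\phi_j|+\rho^2|B'|-o(n).$$
The right side equals
$$2cn-\rho\sum_{j\in B'}|\phi_j|+\tfrac12\rho^2|B'|+o(n).$$
Thus $|B'|\le4c\eta n/\rho^2+o(n)$.

For $j\in B\setminus B'$, project on the direction of $\xi_j(s)$ and use (S.9):
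$$t\|\tilde\xi_j(z^M)\|\ge t\|\xi_j(s)\|+y_j+\kappa\rho-o(1)\ge t^2.$$
Therefore $V(n)\ge(\pi_Kx-4c\eta/\rho^2-o(1))n$ w.h.p. Since $\rho$ does not depend on $\eta$, the result follows. $\square$

### S.3.5 Proof of Theorem 1

We use two properties of BH. First, when $\mathcal R(z)$ is nonempty,
$$\mathrm{FDP}(z)\le V(\alpha|\mathcal R(z)|)/|\mathcal R(z)|.\tag{S.12}$$
Second, if at least $n/\alpha$ of the $p$-values are at most $n/J$, then all of those items are rejected. It suffices to prove each claim along a further subsequence of any given subsequence.

**Part (a).** Take $n=\alpha r$. If $mL/N$ is bounded below, then $H/n\to0$. If $mL/N\to0$, then $\tau_n^2H/n\lesssim r_m/r\to0$. In both cases Proposition S.1 applies for every $x>1$, and (S.12) gives $F(m,r)\le\alpha x$ w.h.p.

**Part (b).** Fix $A>1/\alpha$ and take $n=r$. We claim that $V(r)\ge Ar$ w.h.p. If $mL/N\to\infty$, then $H/r\to\infty$, and Proposition S.2(a) applies.

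Suppose instead that $mL/N$ is bounded. Pass to a subsequence on which the empirical distribution of the degrees in $\mathcal C_1$ converges. Any point $\omega_0$ in the support of the limit is populated. Choose $x$ with $\pi_Kx>A$, and choose $c>\pi_K\kappa^{-2}I_2(x)$.

Here $\tau^2H/r\asymp r_m/r\to\infty$, while the same ratio tends to zero for bounded $m$. We can therefore replace $m$ by a sequence $m'\ll m$ for which $\tau^2H/r\to c$. This only decreases $V$, and $m'L\ll N$. Proposition S.2(b) proves the claim.

At a maximizing labeling, BH rejects at least $Ar$ null items and at most $S\le r$ markers. Thus $F(m,r)\ge A/(A+1)$ w.h.p., and $A$ is arbitrary. $\square$

### S.3.6 Proof of Theorem 2

By Lemma S.3 and $\Lambda\gg L$, w.h.p. every $z\in\mathcal Z_m$ gives $p_j(z)\le\alpha/J$ for $(1-o(1))S$ markers. BH rejects all of these. Part (a) now follows from Theorem 1(a) with $r=S/2$.

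For part (b), the left side of (2) increases from zero on $[\alpha,1]$, and the right side decreases to zero. The root is therefore unique. For $u\in(\alpha,1)$, let $n(u)=\alpha S/(1-u)$. At $n=n(u)$, the ratio $H/n$ in case (i), or $\tau_n^2H/n$ in case (ii), tends to $c(1-u)/\alpha$. In case (ii) we take $\omega_0=1$, so that $\tau=\tau_n$ and $\pi_2=\kappa=1$.

*Lower bound.* Let $u<f$. Then $I(u/\alpha)<c(1-u)/\alpha$. Proposition S.2 gives a fixed $x>u/\alpha$ and, w.h.p., a labeling with at least $xn(u)$ null $p$-values at most $n(u)/J$. Counting markers too, the number of such $p$-values is at least
$$xn(u)+(1-o(1))S>n(u)/\alpha.$$
All are rejected, so the FDP is at least $xn(u)/(xn(u)+S)>u$.

*Upper bound.* Let $f<u<u'<1$. Proposition S.1 gives $V(n')\le un'/\alpha$ for all $n'\ge n(u)$, w.h.p. If some $z$ had $\mathrm{FDP}(z)>u'$, then
$$\alpha|\mathcal R(z)|\ge\frac{\alpha(1-o(1))S}{1-u'}\ge n(u).$$
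By (S.12), $\mathrm{FDP}(z)\le u$, a contradiction. $\square$

## S.4 Proofs of Results in Section 4

### S.4.1 Proof of Theorem 3

Let $D(x,\mu)=x\log(x/\mu)-x+\mu$, with $D(0,\mu)=\mu$. Suppose $X$ has mean $\mu$ and is Poisson or a sum of independent Bernoulli variables. The two Chernoff bounds give $\mathbb P(D(X,\mu)>u)\le2e^{-u}$. Hence
$$\mathbb Ee^{\lambda D(X,\mu)}\le\frac2{1-\lambda},\qquad 0<\lambda<1.\tag{S.13}$$

Fix $z$ and a set $B\subset\mathcal N(z)$ of size $v$. Form a $K\times(v+1)$ table of class sums, with one column for each item in $B$ and one column pooling all other items. Its cells are independent. The mean of every column, including the pooled one, is proportional to $w(z)$. The mean table therefore has rank at most one.

Among nonnegative tables of rank at most one, the total deviance from the observed table is minimized by the product of its margins divided by its total. The fitted cell $(k,j)$ is $\hat w_k(z)X_j$ for $j\in B$. Dropping the nonnegative contribution of the pooled column gives
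$$\sum_{j\in B}G_j(z)\le\sum_{\text{cells}}D(\text{count},\text{mean}).$$
There are $d_v$ cells. Using (S.13) with $\lambda=A_v/(A_v+d_v)$,
$$\mathbb P\Big(\sum_{j\in B}G_j(z)>b_v\Big)\le\Big(2+\frac{2A_v}{d_v}\Big)^{d_v}e^{-\lambda b_v}=e^{-A_v}.$$
Sum over the $K^N$ labelings, the at most $(eJ/v)^v$ sets $B$, and the $J$ values of $v$. With probability at least $1-\delta$, none of these events occurs.

Suppose the output has size $r$ and contains more than $\alpha r$ items of $\mathcal N(\hat s)$. It then contains $v=\lfloor\alpha r\rfloor+1$ of them. Their statistics sum to at least $G_{(r-v+1)}+\dots+G_{(r)}>b_v$, so one of the excluded events occurs. $\square$

### S.4.2 Proof of Theorem 4

There is a sequence $m\ll N$ such that $\hat s\in\mathcal Z_m$ w.h.p., after renaming classes. Fix $\rho$ with $1/(1+\eta)<\rho<1$, and let $r$ count the items with $G_j(\hat s)\ge\rho\Lambda$. By Lemma S.3, these include $(1-o(1))S$ markers w.h.p. It suffices to show that $r$ is acceptable.

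We have $v=\lfloor\alpha r\rfloor+1\ge\alpha S/2$ and $\log(J/\delta)\lesssim N$. By (3),
$$\frac{A_v}v\le\log\frac JS+C+\frac{CN}S\le\frac\Lambda{1+\eta}+o(\Lambda).$$
Since $A_v\ge v$ and $v\le d_v\le2Kv$,
$$\frac{b_v}v\le\frac{A_v}v+C\log\Big(2+\frac{2A_v}v\Big)<\rho\Lambda$$
for large $N$. Each of the top $r$ statistics is at least $\rho\Lambda$, so $r$ is acceptable. $\square$

## S.5 Auxiliary Proofs of Lemmas

### S.5.1 Proof of Lemma S.1

Apply (S.1) and a union bound over the $2^N$ sets of subjects. W.h.p., the total count of every such set is within $CN\sqrt{J\theta}$ of its mean. The grand total has order $NJ\theta$, which gives the first bound in (S.3). The second follows from (S.1) and a union bound over $j$ and $k$.

The $k$th Pearson residual in (1) equals
$$\sqrt{\frac{w_k(z)\mu_j}{\hat w_k(z)X_j}}\ \Big\{\xi_{jk}(z)-\frac{(\hat w_k(z)-w_k(z))X_j}{\sqrt{w_k(z)\mu_j}}\Big\}.$$
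By (S.3), the prefactor is $1+O(\sqrt{L/(N\theta)})=1+o(L^{-1})$. The subtracted term is $O(\sqrt{N/J})=o(L^{-1/2})$. This proves (S.4).

For the last claim, use the identity
$$\xi_{jk}(z)=\sqrt{\frac{w_k}{w_k(z)}}\,\tilde\xi_{jk}(z)-\frac{(w_k(z)-w_k)(X_j-\mu_j)}{\sqrt{w_k(z)\mu_j}},$$
together with $|w_k(z)-w_k|\lesssim m/N=o(L^{-1})$ and (S.3). $\square$

### S.5.2 Proof of Lemma S.2

We use the following consequence of Sakhanenko's (1984) coupling theorem. If $X$ is Poisson or a sum of independent Bernoulli variables, it can be coupled with a normal variable $Y$ of the same mean and variance so that
$$\mathbb Ee^{c_0|X-Y|}\le C(1+\operatorname{Var}X).$$
Apply this independently to the sums of column $j$ over the $K^2$ cells $\{i:z_i=k,\ z_i'=l\}$. Outside an event of probability $J^{-10}$, the pair $(\xi_j(z),\xi_j(z'))$ is within $CL/\sqrt{N\theta}=o(L^{-1/2})$ of a Gaussian pair $(\zeta,\zeta')$ with the same covariance.

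**Parts (a) and (b).** The covariance of $\zeta$ is at most
$$\sum_kw_k(z)\,a_k(z)a_k(z)^\top=\mathbf I_K-\sqrt{w(z)}\sqrt{w(z)}^\top,$$
a projection of rank $K-1$. The same bound holds for a sum over fewer subjects. Thus $\mathbb P(\|\zeta\|\ge t)\le\bar F(t)$. Part (a) follows from (S.2), since $J^{-9}\ll\bar F(3\sqrt L)$.

For Poisson data the covariance equals this projection. For calibrated Bernoulli data, rescale the centered Gaussian cell sums to have the Poisson variances. Outside an event of probability $J^{-10}$, this adds an error $O(\theta\sqrt L)=o(L^{-1/2})$. This proves (b).

**Part (c).** Let $w_{kl}=W^{-1}\sum_{i:z_i=k,\,z_i'=l}\omega_i$. We can write $\zeta'=\mathbf A\zeta+\zeta''$, where $\zeta''$ is independent of $\zeta$ and
$$A_{lk}=\frac{w_{kl}-w_k(z)w_l(z')}{\sqrt{w_k(z)w_l(z')}}.$$
The singular values of $\mathbf A$ are canonical correlations and are at most one. Put $\gamma=\mathbb E\|\zeta''\|^2=K-1-\|\mathbf A\|_F^2$. Then
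$$\gamma=\sum_{k,l}\frac{w_{kl}}{w_k(z)}\Big(1-\frac{w_{kl}}{w_l(z')}\Big)\ge1-\sum_l\max_kw_{kl}.$$
Choose one maximizing $k$ for each $l$. If these choices are distinct, the right side is at least $\beta h(z,z')$. Otherwise some class is never chosen, and it is at least $\beta^2/2$. In either case $\gamma t^2\to\infty$.

There is a unit vector $u$ in the support of $\zeta$ such that
$$\|\mathbf A\zeta\|^2\le\|\zeta\|^2-\frac\gamma{K-1}\langle u,\zeta\rangle^2.$$
Given $\|\zeta\|\ge t$, we have $\|\zeta\|=t+O_P(1/t)$, and the direction $\zeta/\|\zeta\|$ is uniform. Hence
$$\|\zeta'\|\le t-\frac{\gamma t}{2(K-1)}\Big\langle u,\frac\zeta{\|\zeta\|}\Big\rangle^2+O_P\big(t^{-1}+\sqrt\gamma\big).$$
The squared inner product has a fixed law with no atom at zero, and $\gamma t\gg t^{-1}+\sqrt\gamma$. Therefore
$$\mathbb P\big(\|\zeta'\|\ge t\ \big|\ \|\zeta\|\ge t\big)\to0.$$
Applying this with $t-o(L^{-1/2})$ in place of $t$ proves (c). $\square$

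### S.5.3 Proof of Lemma S.3

Fix $\eta\in(0,1)$ and a labeling $z$. Call a marker *typical* if
$$\max_k|X_{kj}(z)-\mu_{kj}(z)|\le\eta\sqrt{N\theta\Lambda_j}.$$
Since $\Lambda_j\lesssim N\theta$, inequality (S.1) bounds the probability of being atypical by $2Ke^{-c_0\eta^2\Lambda}$. By independence across items, the probability that some labeling has at least $\eta S$ atypical markers is at most
$$K^N2^S\big(2Ke^{-c_0\eta^2\Lambda}\big)^{\eta S}\to0.$$
The same holds if $\eta\to0$ slowly enough, and we make that choice.

Put $\Delta_j=\max_{k,l}|\theta_{j,k}-\theta_{j,l}|$ and $\varepsilon_j=\Delta_j/\theta\asymp\sqrt{\Lambda_j/(N\theta)}$. Let $\bar\theta_{kj}(z)$ be the degree-weighted average of $\theta_{j,s_i}$ over the fitted class $k$, and let $\bar\theta_j$ be the corresponding average over all subjects. For a typical marker, $X_j\sim\mu_j$. Using (S.3) and $(J\theta)^{-1/2}\ll\varepsilon_j$, we also get
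$$u_k:=\frac{X_{kj}(z)}{X_j}-\hat w_k(z)=w_k(z)\,\frac{\bar\theta_{kj}(z)-\bar\theta_j}{\bar\theta_j}+o(\varepsilon_j).$$
Each fitted class has total degree at least $\beta^2N/2$, of which at most $m$ comes from other classes. Thus
$$|\bar\theta_{kj}(z)-\theta_{j,k}|\le\frac{2m}{\beta^2N}\,\Delta_j\le\frac{\Delta_j}4.$$
It follows that $\|u\|\ge c_0\varepsilon_j$, and so $T_j(z)\ge X_j\|u\|^2\ge c_0\Lambda_j$.

If $m\ll N$, then $\hat w_k(z)=w_k+o(1)$ and $u_k=u_k^*+o(\varepsilon_j)$, where $u_k^*=w_k(\theta_{j,k}-\bar\theta_j)/\bar\theta_j$. Since $\sum_ku_k=0$, Taylor's formula gives
$$G_j(z)=X_j\sum_ku_k^2\int_0^1\frac{1-v}{\hat w_k(z)+vu_k}\,dv.$$
The same formula with $\mu_j$, $u^*$ and $w$ gives $\Lambda_j$. The denominators are bounded away from zero and $\|u^*\|\asymp\varepsilon_j$. Hence $G_j(z)=(1+o(1))\Lambda_j$. $\square$
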